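# A Level-Set Proof of the Optimal Adversarial Star Body Regularizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial regularization learns a penalty that is small on clean data and large on corrupted data. Leong, O'Reilly and Soh identified the unique best penalty among gauges of unit-volume star bodies. Their proof converts the loss into a dual mixed volume and invokes Lutwak's inequality with its equality case. We give a short proof of the same theorem, under the same hypotheses, that uses neither integration over the sphere nor any convexity inequality. The loss of a body is the integral of a fixed weight over its complement, so the best body is the region where the weight is largest. The argument gives an exact formula for the excess loss of every competitor. It also identifies the global minimizer of a Hellinger-type loss.

## 1 Introduction

A standard way to recover a signal from incomplete or noisy measurements is to minimize a data-fit term plus a regularizer. Regularizers were traditionally designed by hand and are now often learned. In the adversarial approach of Lunz, Öktem and Schönlieb [5], one is given a distribution $\mathcal D_r$ of clean signals and a distribution $\mathcal D_n$ of corrupted ones, and the regularizer is trained to tell them apart.

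To understand what this training produces, Leong, O'Reilly and Soh [1] took the regularizer to be the gauge $\|\cdot\|_K$ of a star body $K\subset\mathbb R^d$. The loss is then
$$F(K):=\mathbb E_{\mathcal D_r}\big[\|x\|_K\big]-\mathbb E_{\mathcal D_n}\big[\|x\|_K\big].$$
Their main result [1, Theorem 3] gives the unique minimizer of $F$ among bodies of unit volume, and its proof goes through dual Brunn–Minkowski theory. We show that the result follows from a more basic fact: a set of prescribed volume captures the most mass when it occupies the places where the density is highest.

### 1.1 Our contributions

1. We prove the main theorem of [1] in full, including uniqueness and the statement about Lipschitz gauges. The proof uses Tonelli's theorem, the substitution $x=ty$, and the sign of an integrand.
2. We express the excess loss $F(K)-F(K_*)$ as the integral of an absolute value over the region where $K$ and the optimal body $K_*$ disagree. Optimality and uniqueness are both read off this identity.
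3. We apply the same argument to the Hellinger-type loss of [1], whose global minimizers were left there as a question.

Section 2 contains the main theorem, its complete proof and an example. Section 3 treats the Hellinger-type loss, with the proof deferred to Appendix A. Section 4 discusses limitations.

### 1.2 Related work

**Optimal star body regularizers.** The single-distribution problem was solved by Leong, O'Reilly, Soh and Chandrasekaran [2]. Their method was carried over to the adversarial loss in [1], and to other degrees of homogeneity by Zhang and Leong [13]. All three papers work with Lutwak's dual mixed volumes [6]. More recent work studies transformations of the data [9] and optimal convex regularizers [7].

The closest alternative treatment is [3], whose techniques involve discretizing the sphere and convex duality. Its introduction explains that its Section 5 uses these techniques to reprove earlier results by elementary means and to treat adversarial criteria. Our account of that section rests on this description, and we do not claim a line-by-line comparison. In Remark 1 we compare our proof with the shortest self-contained form of the existing argument that we know.

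**Sources of the ingredients.** The tools we use are classical. Step 1 below starts from the layer-cake formula [4, Theorem 1.13]. Step 2 is the exchange argument behind the Neyman–Pearson lemma [10] and the bathtub principle [4, Theorem 1.14]. Its symmetric-difference form is standard for density level sets; see, for example, [11]. Milman and Pajor [8] used such an exchange to compare integrals of a gauge over bodies of equal volume. Xing and Ye [12] studied integrals over the complement of a body, including integrals of negative powers of a norm, as dual Orlicz quermassintegrals.

What we add is the observation that the layer-cake formula turns the critic's loss directly into an integral over a complement, after which the exchange argument finishes the problem. We do not know of an earlier proof of the theorem along these lines.

### 1.3 Notation

Write $|x|$ for the Euclidean norm, $B^d$ for the closed unit ball and $\mathbb S^{d-1}$ for the unit sphere. A *star body* is a set
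$$K=\{su:\ u\in\mathbb S^{d-1},\ 0\le s\le\rho_K(u)\}$$
whose *radial function* $\rho_K:\mathbb S^{d-1}\to(0,\infty)$ is continuous. The family of star bodies is denoted by $\mathcal S^d$. The *gauge* $\|x\|_K:=\inf\{t>0:x\in tK\}$ satisfies $\|su\|_K=s/\rho_K(u)$. It is therefore continuous and positively homogeneous, and $K=\{x:\|x\|_K\le1\}$.

The *kernel* $\ker(K)$ consists of the points $x\in K$ such that $[x,y]\subseteq K$ for every $y\in K$. In [1], the requirement that the gauge be $1$-Lipschitz is expressed as $B^d\subseteq\ker(K)$. Finally, $K^c:=\mathbb R^d\setminus K$, and $\triangle$ denotes symmetric difference.

## 2 Adversarial regularizers as level sets

### 2.1 Minimization via level sets

Following [1, 2], we associate with a density $p$ on $\mathbb R^d$ the function
$$\rho_p(u):=\Big(\int_0^\infty t^d\,p(tu)\,\mathrm dt\Big)^{1/(d+1)},\qquad u\in\mathbb S^{d-1}.$$
Our starting point is to regard the inner integral as a weight on all of $\mathbb R^d\setminus\{0\}$:
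$$w_p(y):=\int_0^\infty t^d\,p(ty)\,\mathrm dt=\Big(\frac{\rho_p(y/|y|)}{|y|}\Big)^{d+1}.\tag{1}$$
The second equality comes from rescaling $t$. The next statement is [1, Theorem 3], with the identity (2) added.

**Theorem 1.** *Let $\mathcal D_r$ and $\mathcal D_n$ have Lebesgue densities $p_r$ and $p_n$. Assume that $\rho_{p_r}$ and $\rho_{p_n}$ are continuous and that $\rho_{p_r}>\rho_{p_n}\ge0$ on $\mathbb S^{d-1}$. Let $L$ be the star body with radial function $(\rho_{p_r}^{d+1}-\rho_{p_n}^{d+1})^{1/(d+1)}$, and set*
$$K_*:=\operatorname{vol}(L)^{-1/d}L,\qquad w:=w_{p_r}-w_{p_n},\qquad c:=\operatorname{vol}(L)^{(d+1)/d}.$$
*Then $K_*$ is the unique minimizer of $F$ over star bodies of unit volume, and every such body $K$ satisfies*
$$F(K)-F(K_*)=\int_{K\triangle K_*}|w(y)-c|\,\mathrm dy.\tag{2}$$
*If $B^d\subseteq\ker(K_*)$, then $K_*$ is also the unique minimizer over unit-volume star bodies with $B^d\subseteq\ker(K)$.*

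*Proof.* **Step 1: the loss is the weight outside $K$.** Let $K\in\mathcal S^d$ and $p\in\{p_r,p_n\}$. We have $\|x\|_K>t$ exactly when $x\in tK^c$. Tonelli's theorem and the substitution $x=ty$ give
$$\int_{\mathbb R^d}\|x\|_K\,p(x)\,\mathrm dx=\int_0^\infty\!\!\int_{tK^c}p(x)\,\mathrm dx\,\mathrm dt=\int_0^\infty\!\!\int_{K^c}t^d p(ty)\,\mathrm dy\,\mathrm dt=\int_{K^c}w_p.$$
This is finite, because $K$ contains a ball about the origin and (1) bounds $w_p(y)$ by a constant times $|y|^{-d-1}$. Subtracting the two cases yields
$$F(K)=\int_{K^c}w.\tag{3}$$

**Step 2: $K_*$ is where the weight is largest.** The body $K_*$ has unit volume, and by (1),
$$w(y)=\|y\|_L^{-(d+1)}=c\,\|y\|_{K_*}^{-(d+1)}.\tag{4}$$
Thus $w\ge c$ on $K_*\setminus\{0\}$ and $w<c$ outside $K_*$. If $K$ also has unit volume, then $\mathbf 1_{K_*}-\mathbf 1_K$ has integral zero, so (3) gives
$$F(K)-F(K_*)=\int(\mathbf 1_{K_*}-\mathbf 1_K)\,w=\int(\mathbf 1_{K_*}-\mathbf 1_K)(w-c)=\int_{K\triangle K_*}|w-c|.$$
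This proves (2), and hence that $K_*$ is a minimizer.

**Step 3: uniqueness.** If $K\ne K_*$, the two gauges differ at some point $y$. Rescale $y$ so that $1$ lies strictly between $\|y\|_K$ and $\|y\|_{K_*}$. By continuity, the same holds throughout an open ball about $y$. This ball lies in $K\triangle K_*$, and $w\ne c$ on it by (4). The integral in (2) is therefore positive.

Finally, the constraint $B^d\subseteq\ker(K)$ only removes competitors, so $K_*$ remains the unique minimizer whenever it satisfies that constraint. $\square$

**Remark 1 (Comparison with the existing argument).** Written out in full, the proof in [1] needs four things:

- a formula for the loss in polar coordinates;
- the volume formula $\operatorname{vol}(K)=\frac1d\int_{\mathbb S^{d-1}}\rho_K^d$;
- Hölder's inequality with exponents $(d+1)/d$ and $d+1$, which gives Lutwak's inequality;
- the equality case of Hölder's inequality.

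One can shorten it by replacing Hölder's inequality with the pointwise AM–GM bound
$$d\,\rho_{K_*}^{d+1}\rho_K^{-1}+\rho_K^d-(d+1)\rho_{K_*}^d\ \ge\ 0.\tag{5}$$
A Lagrange multiplier for the volume constraint leads to the same bound. This version still needs both polar formulas, a nonlinear inequality fitted to the exponents, and its equality case.

In the proof above, Step 1 replaces the first item and the other three are not needed. The reason is the choice of variable. The loss and the volume are different powers of $\rho_K$, but both are affine in the indicator $\mathbf 1_K$. Integrating (2) along a ray would produce $c/d$ times the left side of (5), but the sign in (2) is evident without that computation.

**Remark 2 (Lutwak's inequality as a consequence).** Steps 2 and 3 apply to the functional $K\mapsto\int_{K^c}\|y\|_L^{-(d+1)}\,\mathrm dy$ for any star body $L$. Since $\operatorname{vol}(sK_*)=s^d$, its minimum over unit-volume bodies is
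$$c\int_1^\infty s^{-(d+1)}\,d\,s^{d-1}\,\mathrm ds=d\operatorname{vol}(L)^{(d+1)/d}.$$
In polar coordinates the functional equals $\int_{\mathbb S^{d-1}}\rho_L^{d+1}\rho_K^{-1}$, which is $d$ times the dual mixed volume $\tilde V_{-1}(L,K)$. Rescaling $K$ gives
$$\tilde V_{-1}(L,K)^d\ge\operatorname{vol}(L)^{d+1}\operatorname{vol}(K)^{-1},$$
with equality exactly when $K$ and $L$ are dilates. So the inequality that [1] takes as an input follows from our argument.

### 2.2 An example

**Example 1 (Intervals).** Let $d=1$, and suppose that $w(-1)=1$ and $w(1)=4$. Then $w(y)=y^{-2}$ for $y<0$ and $w(y)=4y^{-2}$ for $y>0$. The loss of $K=[-a,b]$ is the weight of the two tails, namely $1/a+4/b$.

The optimal interval of length one has the same weight at both endpoints. It is $K_*=[-\frac13,\frac23]$, with $c=9$ and loss $9$. The competitor $[-\frac12,\frac12]$ has loss $10$, and (2) accounts for the difference:
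$$\int_{-1/2}^{-1/3}(9-y^{-2})\,\mathrm dy+\int_{1/2}^{2/3}(4y^{-2}-9)\,\mathrm dy=\tfrac12+\tfrac12.$$
The first term is the cost of including points of low weight. The second is the cost of omitting points of high weight.

## 3 The Hellinger-type loss via level sets

A second loss proposed in [1], motivated by the Hellinger distance, is
$$H(K):=\mathbb E_{\mathcal D_r}\big[\|x\|_K\big]+\mathbb E_{\mathcal D_n}\big[\|x\|_K^{-1}\big].$$
The first term charges the weight $w_{p_r}$ to each point outside $K$. The second turns out to charge the weight
$$v(y):=\int_0^\infty t^{d-2}p_n(ty)\,\mathrm dt$$
to each point inside $K$. The best body places every point on its cheaper side. The hypotheses below are those of [1, Theorem 4], and the proof is in Appendix A.

**Theorem 2.** *Let $\mathcal D_r$ and $\mathcal D_n$ have densities for which $w_{p_r}$ and $v$ are positive and continuous on $\mathbb S^{d-1}$. Then the unique minimizer of $H$ over $\mathcal S^d$ is the star body $K_H$ with radial function $\sqrt{w_{p_r}(u)/v(u)}$. Every $K\in\mathcal S^d$ satisfies*
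$$H(K)-H(K_H)=\int_{K\triangle K_H}|w_{p_r}-v|.\tag{6}$$

**Remark 3 (Normalization).** Theorem 2 imposes no volume constraint, because the two terms of $H$ scale in opposite directions. The minimizer can also be obtained by applying AM–GM to the polar formula for $H$ in [1]. We include it to show that one argument handles both losses.

## 4 Discussion

A gauge-based critic loss assigns a cost to each point of space according to whether the point lies in the body. Once the loss is written this way, the optimal body is a level set, and any other body pays for exactly the points it misplaces. This gives the main theorem of [1] without dual Brunn–Minkowski theory.

**Limitations and future work.** Like the original theorem, our argument requires densities. It also requires the optimal level set to be feasible. It therefore does not identify the minimizer when a convexity or Lipschitz constraint excludes $K_*$; the convex case is studied in [3, 7]. Under the hypotheses of Theorem 1, identity (2) recasts any such problem as finding the feasible unit-volume body closest to $K_*$ in a weighted symmetric-difference distance. It would be interesting to use this to bound the loss incurred by those constraints.

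## Appendix A: Proof for Section 3

*Proof of Theorem 2.* Let $K\in\mathcal S^d$. For $x\neq0$ we have $\|x\|_K^{-1}=\int_0^\infty t^{-2}\,\mathbf 1_{tK}(x)\,\mathrm dt$. Tonelli's theorem and the substitution $x=ty$ give
$$\mathbb E_{\mathcal D_n}\big[\|x\|_K^{-1}\big]=\int_0^\infty\!\!\int_K t^{d-2}p_n(ty)\,\mathrm dy\,\mathrm dt=\int_Kv.$$
This is finite, since $K$ is bounded and $v(y)=|y|^{1-d}\,v(y/|y|)$ is locally integrable. Combining it with the computation in Step 1 of Theorem 1 for $p=p_r$, we obtain
$$H(K)=\int_{K^c}w_{p_r}+\int_Kv.$$

For $s>0$ and $u\in\mathbb S^{d-1}$,
$$w_{p_r}(su)-v(su)=s^{-(d+1)}\big(w_{p_r}(u)-s^2v(u)\big).$$
Hence, for $y\ne0$, the difference $w_{p_r}(y)-v(y)$ has the same sign as $1-\|y\|_{K_H}$. It follows that
$$H(K)-H(K_H)=\int(\mathbf 1_{K_H}-\mathbf 1_K)(w_{p_r}-v)=\int_{K\triangle K_H}|w_{p_r}-v|,$$
which is (6).

If $K\ne K_H$, the argument of Step 3 gives an open ball in $K\triangle K_H$ on which $\|y\|_{K_H}\ne1$. The integrand is positive on this ball, so $H(K)>H(K_H)$. $\square$
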